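# A MAXIMAL INEQUALITY FOR PARTIAL AREAS UNDER ROC CURVES AND ORDINAL DOMINANCE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The empirical partial area under the ROC curve (pAUC) is biased, is not a U-statistic, and is often inspected at many cutoffs. We show that none of this costs anything in Hoeffding's inequality. Take independent samples of $m$ cases and $n$ controls from arbitrary continuous distributions. The largest overestimate of the pAUC over all cutoffs up to $P_0$ satisfies Doob's maximal inequality, with one statistic of Mann–Whitney type as the terminal variable. So does the largest underestimate. Each therefore exceeds $\varepsilon$ with probability at most $\exp\{-2\min(m,n)\varepsilon^2\}$, which is Hoeffding's bound for the full area alone. When $n\le m$ or $P_0=1$, we determine the worst-case tail probabilities at binomial lattice points to within a factor $e$. We also obtain finite-sample simultaneous confidence bands and a Bernstein inequality that is uniform in the cutoff. The results carry over to the ordinal dominance curve.

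**Key words and phrases:** Association, confidence band, Doob's inequality, Hoeffding's inequality, partial AUC.

## 1. Introduction

A diagnostic marker is usually judged by its ROC curve. Let $X\sim F$ be the marker value of a case and $Y\sim G$ that of an independent control, and write $S_G=1-G$. The curve is $\mathrm{ROC}(t)=1-F\{G^{-1}(1-t)\}$, and its partial area up to the false positive rate $p$ is $\mathrm{pAUC}(p)=\int_0^p\mathrm{ROC}(t)\,dt$. The ordinal dominance curve of Bamber (1975) is $\mathrm{ODC}(t)=G\{F^{-1}(t)\}$, with partial area $\mathrm{pODC}(p)=\int_0^p\mathrm{ODC}(t)\,dt$. At $p=1$ both areas equal the AUC.

Most inference for partial areas is asymptotic and concerns cutoffs fixed in advance; see Dodd and Pepe (2003) and Wechsung and Konietschke (2021). Yang, Lu and Zhao (2017) stressed that the estimated quantile takes the problem outside U-statistic theory. They developed jackknife and jackknife empirical likelihood intervals from the estimator of Wang and Chang (2011). In their application, two biomarkers are compared by drawing pointwise intervals at every cutoff from 0 to 1. This suggests a question. In a finite sample, how much accuracy is lost by estimating the quantile and by looking at all cutoffs at once?

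The benchmark is the full AUC. With $m$ cases and $n$ controls, its Mann–Whitney estimator exceeds the true value by $\varepsilon$ with probability at most $\exp\{-2\min(m,n)\varepsilon^2\}$ (Hoeffding (1963, Sec. 5b)). Exponential bounds for partial areas, weighted areas and two-sample rank statistics were given by Narasimhan and Agarwal (2017), Maurer and Pontil (2020), and Clémençon, Limnios and Vayatis (2021). These are designed for classes of scoring functions and do not aim at sharp constants.

The standard route to an explicit simultaneous band is to project two Dvoretzky–Kiefer–Wolfowitz (DKW) bands (Massart (1990)). For example, Xu and Tan (2026), working with binned data, use Hoeffding's bound for a single area and turn to projection for simultaneous statements. For $m=n$, projection gives the pAUC curve a band more than twice as wide as Hoeffding's interval for the AUC.

In this paper we show that Hoeffding's bound holds unchanged for all partial areas simultaneously. It follows from an inequality of Doob's type, which transfers to the whole pAUC curve every tail bound obtained by applying Markov's inequality to an increasing convex function of one U-statistic. To our knowledge these results are new.

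The proof adapts the maximal inequality of Newman and Wright (1982) for associated variables. Their inequality needs centered increments, whereas the empirical pAUC is biased upward, by as much as order $n^{-1/2}$. This bias is harmless for underestimation. For overestimation we slice the area horizontally, which amounts to passing from the ROC curve to the ODC. The maximal error is unchanged, but the bias changes sign. This step is a form of the conjugacy between integrated distribution and quantile functions (Ogryczak and Ruszczyński (2002)).

Section 2 states the results. Section 3 compares band widths, Section 4 treats the comparison of two biomarkers, and Section 5 discusses what remains open. All proofs follow Section 5.

## 2. Main Procedures

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from $F$ and $G$. Throughout, $F$ and $G$ are continuous, $m,n\ge1$ are arbitrary, and $k=\min(m,n)$. With $S_{G,n}$ the empirical survival function of the controls, the Wang–Chang estimator is

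$$\widetilde{\mathrm{pAUC}}(p)=p-\frac1m\sum_{i=1}^m\min\{S_{G,n}(X_i),p\}.$$

Fix $P_0\in(0,1]$. The largest overestimate and the largest underestimate up to $P_0$ are

$$M^{\pm}=\max_{0\le p\le P_0}\ \pm\{\widetilde{\mathrm{pAUC}}(p)-\mathrm{pAUC}(p)\}.$$

Let $\delta=P_0-\mathrm{pAUC}(P_0)$ be the area above the ROC curve on $[0,P_0]$, and put

$$W=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n I\{Y_j>X_i,\ S_G(Y_j)<P_0\}.$$

This is an ordinary two-sample U-statistic with mean $\delta$, since it uses the true quantile of $G$. For $P_0=1$, $\delta-W$ is the error of the Mann–Whitney estimator of the AUC.

**Theorem 1.** *For every $\varepsilon>0$,*

$$\varepsilon P(M^+\ge\varepsilon)\le E\{(\delta-W)I(M^+\ge\varepsilon)\},\qquad \varepsilon P(M^-\ge\varepsilon)\le E\{(W-\delta)I(M^-\ge\varepsilon)\}.$$

*Consequently, if $f\ge0$ is convex and nondecreasing and $f(\varepsilon)>0$, then*

$$P(M^\pm\ge\varepsilon)\le \frac{Ef\{\pm(\delta-W)\}}{f(\varepsilon)}.\tag{2.1}$$

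Let $\mathrm{kl}(a,d)=a\log(a/d)+(1-a)\log\{(1-a)/(1-d)\}$, with the usual boundary conventions and $\mathrm{kl}(a,d)=\infty$ for $a\notin[0,1]$. Set

$$N=\max\{k,\ (1/n+P_0^2/m)^{-1}\}.$$

**Theorem 2.** *For every $\varepsilon>0$,*

$$P(M^\pm\ge\varepsilon)\le\exp\{-k\,\mathrm{kl}(\delta\mp\varepsilon,\delta)\}\quad\text{and}\quad P(M^\pm\ge\varepsilon)\le e^{-2N\varepsilon^2}.\tag{2.2}$$

*In particular,*

$$P\Big\{\max_{0\le p\le1}\big|\widetilde{\mathrm{pAUC}}(p)-\mathrm{pAUC}(p)\big|\ge\varepsilon\Big\}\le2e^{-2\min(m,n)\varepsilon^2}.$$

The next result shows how little room is left for improvement.

**Theorem 3.** *Let $0<\delta<P_0$ and $B\sim\mathrm{Bin}(k,\delta)$. Let the suprema below be over all continuous $F,G$ with $P_0-\mathrm{pAUC}(P_0)=\delta$. If $n\le m$ or $P_0=1$, then for integers $j$,*

$$P(B\le j)\le\sup_{F,G}P(M^+\ge\delta-j/k)\le e\,P(B\le j),\qquad 0\le j<k\delta,$$

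$$P(B\ge j)\le\sup_{F,G}P(M^-\ge j/k-\delta)\le e\,P(B\ge j),\qquad k\delta<j\le kP_0.$$

*The lower bounds are already achieved by the error at the single cutoff $P_0$. The upper bounds hold for all $m$, $n$ and $P_0$.*

**Remark 1.** Take $P_0=1$, so that $N=k$. The case $j=0$, $\delta\to0$ shows that the factor 1 in front of $e^{-2k\varepsilon^2}$ cannot be reduced. The case $\delta=1/2$, with $k\to\infty$ and $\varepsilon$ small, shows that the constant 2 cannot be increased.

We now invert (2.2). Fix $\alpha\in(0,1)$, and put $x_\alpha=\log(2/\alpha)$ and $\tilde\delta=P_0-\widetilde{\mathrm{pAUC}}(P_0)$. Define $\varepsilon^\pm(d)$ and $J$ by

$$[d-\varepsilon^+(d),\,d+\varepsilon^-(d)]=\{a:k\,\mathrm{kl}(a,d)\le x_\alpha\},\qquad J=\{d\in[0,P_0]:k\,\mathrm{kl}(\tilde\delta,d)\le x_\alpha\}.$$

**Corollary 1.** *Each of the following holds for all $p\in[0,P_0]$ simultaneously, with probability at least $1-\alpha$:*

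$$\big|\widetilde{\mathrm{pAUC}}(p)-\mathrm{pAUC}(p)\big|\le\{x_\alpha/(2N)\}^{1/2},\tag{2.3}$$

$$\widetilde{\mathrm{pAUC}}(p)-\sup_{d\in J}\varepsilon^+(d)\le\mathrm{pAUC}(p)\le\widetilde{\mathrm{pAUC}}(p)+\sup_{d\in J}\varepsilon^-(d).\tag{2.4}$$

Band (2.4) uses the data and narrows when $\tilde\delta$ is small, as it is for a good marker or a low $P_0$. The same events control many other indices. For a weight $w:[0,1]^2\to[0,1]$, let

$$A_w=\int_0^1\int_0^{\mathrm{ROC}(t)}w(t,r)\,dr\,dt,$$

and let $\tilde A_w$ be the same integral for the empirical ROC curve.

**Corollary 2.** *Almost surely, $-M^-\le\tilde A_w-A_w\le M^+$ for every $w$ that is nonincreasing in each argument and vanishes for $t>P_0$.*

Such a weight may therefore be chosen after seeing the data.

We turn to a bound that reflects the actual variance. Put $U=S_G(X)$ and $V=S_G(Y)$. Then $V$ is uniform, and $R(t)=P(U\le t)$ equals $\mathrm{ROC}(t)$ on $(0,1)$. For $Q\in[0,1]$, let

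$$v(Q)=\frac1m\mathrm{Var}\{\min(U,P_0)\}+\frac1n\mathrm{Var}\big[\{Q-R(V)\}I(V<P_0)\big].$$

At $Q_0=R(P_0)$, the two variances are $\sigma_3^2(P_0)$ and $\sigma_4^2(P_0)$ of Yang, Lu and Zhao (2017). Thus $v(Q_0)$ is their asymptotic variance of $\widetilde{\mathrm{pAUC}}(P_0)$. For $y>0$, let

$$Q_y=\min\Big\{1,\ R\Big(P_0+\sqrt{y/(2n)}\Big)+\sqrt{y/(2m)}\Big\}.$$

**Theorem 4.** *For all $x,y>0$,*

$$P\Big\{M^-\ge\sqrt{2x\,v(Q_0)}+\frac{2x+1}{k}\Big\}\le e^{-x},\qquad P\Big\{M^+\ge\sqrt{2x\,v(Q_y)}+\frac{2x+1}{k}\Big\}\le e^{-x}+2e^{-y}.$$

**Remark 2.** Since $R$ is right-continuous, $Q_y\to Q_0$ when $y/k\to0$. Suppose that $m/(m+n)$ converges to a point of $(0,1)$ and that $(m+n)v(Q_0)$ has a positive limit. Let $\hat v$ satisfy $\hat v/v(Q_0)\to1$ in probability. The jackknife supplies such a $\hat v$ under the conditions of Lemma 3 of Yang, Lu and Zhao (2017). Letting $y\to\infty$ slowly shows that $\widetilde{\mathrm{pAUC}}(p)\pm(2x_\alpha\hat v)^{1/2}$ has asymptotic simultaneous coverage at least $1-\alpha$ on $[0,P_0]$. At the 95% level, replacing 1.96 by 2.72 in the jackknife half-width at $P_0$ thus covers every smaller cutoff as well.

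Finally, let $F_m$ be the empirical distribution function of the cases, and put

$$\widetilde{\mathrm{pODC}}(p)=p-\frac1n\sum_{j=1}^n\min\{F_m(Y_j),p\}.$$

Replacing $(X,Y,m,n)$ by $(-Y,-X,n,m)$ turns the pAUC and its estimator into the pODC and its estimator. This gives the following.

**Corollary 3.** *With this replacement, Theorems 1–4 and Corollaries 1–2 hold for the pODC. In particular,*

$$P\Big\{\max_{0\le p\le1}\big|\widetilde{\mathrm{pODC}}(p)-\mathrm{pODC}(p)\big|\ge\varepsilon\Big\}\le2e^{-2\min(m,n)\varepsilon^2}.$$

## 3. Numerical Studies

Coverage is guaranteed by Corollary 1, so we compare widths, which are available in closed form. Projecting two DKW bands, each at level $1-\alpha/2$, gives the half-width

$$\{\log(4/\alpha)/2\}^{1/2}\,(n^{-1/2}+P_0m^{-1/2})$$

on $[0,P_0]$. Because $1/N\le1/n+P_0^2/m$, band (2.3) is strictly narrower for every $m$, $n$, $P_0$ and $\alpha$. Table 1 gives some values. For $m=n$, $P_0=1$ and $\alpha=0.05$, projection needs 4.75 times as many subjects to reach the same width.

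Table 1. Half-widths of 95% simultaneous bands on $[0,P_0]$.

| $P_0$ | $m$ | $n$ | Band (2.3) | DKW projection |
|---|---|---|---|---|
| 1 | 100 | 100 | 0.136 | 0.296 |
| 1 | 90 | 51 | 0.190 | 0.363 |
| 0.6 | 200 | 200 | 0.096 | 0.167 |
| 0.6 | 200 | 3,000 | 0.063 | 0.090 |
| 0.6 | 3,000 | 200 | 0.096 | 0.121 |

## 4. An Application

Suppose that two biomarkers are measured on the same subjects, and apply (2.3) to each at level $1-\alpha/2$. Declare one marker better at a cutoff $p\le P_0$ whenever its estimated pAUC leads by more than $\{2\log(4/\alpha)/N\}^{1/2}$. The probability of any false declaration is at most $\alpha$. This holds whatever the dependence between the markers and however many cutoffs are examined.

The pancreatic cancer study of Wieand et al. (1989) has 90 cases and 51 controls. For $P_0=1$ and $\alpha=0.05$ the threshold is about 0.41, so a study of that size can certify only very large differences by this rule. A threshold of 0.1 requires 877 subjects per group, compared with 4,061 by projection.

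## 5. Discussion

Although the empirical pAUC is not a U-statistic, its maximal error is controlled by one, in the way that the maximum of a martingale is controlled by its last value. No density or smoothness at the quantile is needed.

Three questions remain open. First, our areas start at zero. For a window $[p_1,p_2]\subset[0,P_0]$ the error is at most $M^++M^-$, and we do not know the best constant for all windows simultaneously. Second, Theorem 3 does not identify the worst case when $m<n$ and $P_0<1$. Third, the variance in Theorem 4 is unknown. A finite-sample version with the jackknife variance in its place would give shorter bands for typical markers.

## Supplementary Materials: Proofs

### S1. Notation and lemmas

Put $U_i=S_G(X_i)$ and $V_j=S_G(Y_j)$. Almost surely, $Y_j>X_i$ if and only if $V_j<U_i$. Define

$$H_n(u)=\frac1n\sum_jI(V_j<u),\qquad R_m(t)=\frac1m\sum_iI(U_i\le t),\qquad \hat R(t)=\frac1m\sum_iI\{H_n(U_i)\le t\}.$$

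Then $\hat R$ is the empirical ROC curve, and $\widetilde{\mathrm{pAUC}}(p)=\int_0^p\hat R(t)\,dt$. If $V_{(1)}<\dots<V_{(n)}$ are the order statistics, then

$$\hat R(t)=R_m(V_{(j)})\quad\text{for }(j-1)/n\le t<j/n.\tag{S.1}$$

Also $\delta=E\min(U,P_0)$ and

$$W=\frac1{mn}\sum_{i,j}I\{V_j<\min(U_i,P_0)\}=\frac1m\sum_iH_n\{\min(U_i,P_0)\}.$$

Let $R^*$ and $R_m^*$ be the true and empirical distribution functions of the variables $\min(U_i,P_0)$. They agree with $R$ and $R_m$ on $[0,P_0)$ and equal 1 on $[P_0,1]$.

**Lemma 1** (Harris (1960); Esary, Proschan and Walkup (1967)). *Two bounded functions of independent real random variables have nonnegative covariance if both are nondecreasing in every variable, or both are nonincreasing in every variable.*

For the next lemma, let $\xi_1,\dots,\xi_a,\eta_1,\dots,\eta_b$ be independent variables in $[0,1]$, with the $\xi_i$ identically distributed. Call a function of them *monotone* if it is nondecreasing in each $\xi_i$ and nonincreasing in each $\eta_j$.

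For $s\in[0,1]$, let $\hat\varphi(s)\in[0,1]$ be a jointly measurable function of $s$ and the $\eta_j$ that is nonincreasing in each $\eta_j$. Suppose that $\varphi(s)=E\hat\varphi(s)$ is nondecreasing. Put $\mu(t)=E\min\{\varphi(\xi_1),t\}$ and

$$Z(t)=\frac1a\sum_{i=1}^a\Big[\{\hat\varphi(\xi_i)-\varphi(\xi_i)\}I\{\varphi(\xi_i)\le t\}+\min\{\varphi(\xi_i),t\}\Big]-\mu(t).$$

**Lemma 2.** *Let $T\in[0,1]$, and let $S(t)$, $0\le t\le T$, be a process with continuous paths. Suppose that each $S(t)$ is monotone and that*

$$S(t)\le\frac1a\sum_{i=1}^a\min\{\hat\varphi(\xi_i),t\}-\mu(t).\tag{S.2}$$

*Then, for $\varepsilon>0$ and $\mathcal A=\{\max_{t\le T}S(t)\ge\varepsilon\}$, we have $\varepsilon P(\mathcal A)\le E\{Z(T)I_{\mathcal A}\}$.*

**Proof.** The $i$th summand of $Z(t)$ equals $\hat\varphi(\xi_i)$ if $\varphi(\xi_i)\le t$, and equals $t$ otherwise. In both cases it is at least $\min\{\hat\varphi(\xi_i),t\}$. Hence $S(t)\le Z(t)$.

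For $s<t$, write $Z(t)-Z(s)=Z_1+Z_2$, where

$$Z_1=\frac1a\sum_i\{\hat\varphi(\xi_i)-\varphi(\xi_i)\}I\{s<\varphi(\xi_i)\le t\},$$

$$Z_2=\frac1a\sum_i\big[\min\{\varphi(\xi_i),t\}-\min\{\varphi(\xi_i),s\}\big]-\{\mu(t)-\mu(s)\}.$$

Given the $\xi_i$, the variable $Z_1$ has mean zero and is nonincreasing in each $\eta_j$. Given the $\eta_j$, the variable $Z_2$ has mean zero and is nondecreasing in each $\xi_i$. Applying Lemma 1 conditionally to each term, we get

$$E[\{Z(t)-Z(s)\}I_{\mathcal B}]\ge0\tag{S.3}$$

for every event $\mathcal B$ with a monotone indicator.

The rest is the summation by parts of Newman and Wright (1982). Fix $c\in(0,\varepsilon)$ and a positive integer $L$. Put $t_l=lT/L$, $\mathcal A_{-1}=\emptyset$, and $\mathcal A_l=\{\max_{0\le i\le l}S(t_i)>c\}$. Each $\mathcal A_l$ has a monotone indicator, and

$$Z(T)I_{\mathcal A_L}=\sum_{l=0}^LZ(t_l)I_{\mathcal A_l\setminus\mathcal A_{l-1}}+\sum_{l=0}^{L-1}\{Z(t_{l+1})-Z(t_l)\}I_{\mathcal A_l}.$$

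On $\mathcal A_l\setminus\mathcal A_{l-1}$ we have $Z(t_l)\ge S(t_l)>c$. By (S.3), the second sum has nonnegative mean. Thus $E\{Z(T)I_{\mathcal A_L}\}\ge cP(\mathcal A_L)$.

As $L\to\infty$ along powers of 2, the events $\mathcal A_L$ increase to $\{\max S>c\}$. As $c\uparrow\varepsilon$, these events decrease to $\mathcal A$. Since $Z(T)$ is bounded, the lemma follows. ∎

The last lemma exchanges vertical and horizontal slicing. For $0\le r\le1$, define

$$S^+(r)=\int_0^1\big[\min\{\hat R(t),r\}-\min\{R^*(t),r\}\big]dt.$$

When $P_0=1$, this is the error in the area under the ODC over $[1-r,1]$.

**Lemma 3.** (a) *Let $f,g,\ell:[0,1]\to[0,1]$, with $f$ and $g$ nondecreasing and $\ell$ nonincreasing. Put $\tau=\sup\{t:g(t)<\ell(t)\}$, with $\sup\emptyset=0$. Then*

$$\int_0^1\{\min(f,\ell)-\min(g,\ell)\}\,dt\le\int_0^\tau(f-g)\,dt.$$

(b) *We have $M^+=\max_{0\le r\le1}S^+(r)$, and the maximum is attained at some $r\le\hat R(P_0)$.*

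**Proof.** (a) For $t<\tau$ we have $\min(g,\ell)=g$, so the integrand is at most $f-g$. For $t>\tau$ we have $\min(g,\ell)=\ell$, so the integrand is at most zero.

(b) Apply (a) with $f=\hat R$, $g=R^*$ and $\ell\equiv r$. Then $\tau\le P_0$, and $R^*=R$ on $[0,\tau)$. Hence $S^+(r)\le M^+$.

Conversely, let $p\le P_0$ attain $M^+$, and take $r=\hat R(p)\le\hat R(P_0)$. The integrand of $S^+(r)$ is at least $\hat R(t)-R(t)$ for $t<p$, and is nonnegative for $t\ge p$. Hence $S^+(r)\ge M^+$. ∎

### S2. Proof of Theorem 1

*Overestimation.* By (S.1),

$$S^+(r)=\frac1n\sum_j\min\{R_m(V_j),r\}-E\min\{R^*(V),r\}.$$

Use Lemma 2 with $\xi_j=V_j$, $\eta_i=U_i$, $\hat\varphi=R_m^*$, $\varphi=R^*$ and $S=S^+$. The process $S^+$ is continuous and monotone, and (S.2) holds because $R_m\le R_m^*$.

Take $T=Q\in[Q_0,1]$. If $V_j<P_0$, then $R^*(V_j)\le Q$ and the $j$th summand of $Z(Q)$ is $R_m(V_j)$. If $V_j\ge P_0$, the summand is $Q$. So the terminal variable is

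$$Z_Q^+=\frac1{mn}\sum_{i,j}h_Q^+(U_i,V_j)-Eh_Q^+(U,V),\qquad h_Q^+(u,v)=I(u\le v<P_0)+Q\,I(v\ge P_0).$$

With $\mathcal A_Q^+=\{\max_{r\le Q}S^+(r)\ge\varepsilon\}$, Lemma 2 gives

$$\varepsilon P(\mathcal A_Q^+)\le E(Z_Q^+I_{\mathcal A_Q^+}).\tag{S.4}$$

For $Q=1$ we have $h_1^+(u,v)=1-I\{v<\min(u,P_0)\}$, so $Z_1^+=\delta-W$. By Lemma 3(b), $\mathcal A_1^+=\{M^+\ge\varepsilon\}$. This proves the first inequality.

*Underestimation.* We have

$$\mathrm{pAUC}(p)-\widetilde{\mathrm{pAUC}}(p)=\frac1m\sum_i\min\{H_n(U_i),p\}-E\min(U,p).$$

Apply Lemma 2 to this process, with $\xi_i=U_i$, $\eta_j=V_j$, $\hat\varphi=H_n$, $\varphi(u)=u$ and $T=P_0$. The terminal variable is

$$Z^-=\frac1{mn}\sum_{i,j}h^-(U_i,V_j)-\delta,\qquad h^-(u,v)=I(v<u\le P_0)+P_0I(u>P_0).$$

With $\mathcal A^-=\{M^-\ge\varepsilon\}$, we obtain

$$\varepsilon P(\mathcal A^-)\le E(Z^-I_{\mathcal A^-}).\tag{S.5}$$

Now

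$$W-\delta=Z^-+\{H_n(P_0)-P_0\}\{1-R_m(P_0)\}.$$

Given the $U_i$, the last term has mean zero and is nonincreasing in each $V_j$. The indicator $I_{\mathcal A^-}$ is also nonincreasing in each $V_j$. By Lemma 1, their product has nonnegative mean. This proves the second inequality.

*Convex functions.* Let $\mathcal A=\{M^\pm\ge\varepsilon\}$ have positive probability, and put $D=\pm(\delta-W)$. We have shown that $\varepsilon\le E(D\mid\mathcal A)$. By Jensen's inequality,

$$f(\varepsilon)\le E\{f(D)\mid\mathcal A\}\le Ef(D)/P(\mathcal A),$$

which is (2.1). ∎

### S3. Proof of Theorem 2

As in Hoeffding (1963, Sec. 5b), $W$ is the average, over all sets of $k$ disjoint case–control pairs, of the mean of its kernel over those pairs. Each such mean is distributed as $B/k$, where $B\sim\mathrm{Bin}(k,\delta)$. So (2.1) and Jensen's inequality give

$$P(M^\pm\ge\varepsilon)\le Ef\{\pm(\delta-B/k)\}/f(\varepsilon).\tag{S.6}$$

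Taking $f(z)=e^{\lambda z}$ and optimizing over $\lambda>0$ yields the first bound in (2.2). It is at most $e^{-2k\varepsilon^2}$, because $\mathrm{kl}(a,d)\ge2(a-d)^2$.

Next we use Hoeffding's lemma: a centered variable $\zeta$ with range of length $c$ satisfies $Ee^{\lambda\zeta}\le e^{\lambda^2c^2/8}$. Given the $U_i$, the statistic $W$ is a mean of $n$ independent variables in $[0,1]$. Its conditional expectation is a mean of $m$ independent variables in $[0,P_0]$. Two applications of the lemma give

$$Ee^{\lambda(W-\delta)}\le\exp\{\lambda^2(1/n+P_0^2/m)/8\},\qquad\lambda\in\mathbb R.$$

By (2.1), $P(M^\pm\ge\varepsilon)\le\exp\{-2\varepsilon^2/(1/n+P_0^2/m)\}$. This completes (2.2). The last assertion is the case $P_0=1$, with a union bound over the two signs. ∎

### S4. Proof of Theorem 3

*Upper bounds.* We use the hinge-function argument of Bentkus (2004). Let $k\delta<j\le k$ and $q(i)=P(B\ge i)$. The sequence $q$ is log-concave on the integers, and $\lambda=\log\{q(j-1)/q(j)\}$ is positive. Hence $q(i)\le q(j)e^{-\lambda(i-j)}$ for all integers $i$. It follows that $P(B>t)\le q(j)e^{-\lambda(t-j)}$ for all real $t$, and so

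$$E(B-j+1/\lambda)_+=\int_{j-1/\lambda}^\infty P(B>t)\,dt\le e\,q(j)/\lambda.$$

Apply (S.6) to $M^-$ with $\varepsilon=j/k-\delta$ and $f(z)=\{k(z-\varepsilon)+1/\lambda\}_+$. Since $f(\varepsilon)=1/\lambda$, the resulting bound is $e\,q(j)$. For $M^+$, repeat the argument with $k-B$ in place of $B$.

*Lower bounds.* If $n\le m$, let $G$ spread mass $1-\delta$ uniformly on $[0,1]$ and mass $\delta$ uniformly on $[2,3]$. Let $F$ be uniform on $[1,2]$. Then $U\equiv\delta$, and $B=nH_n(\delta)$ is $\mathrm{Bin}(k,\delta)$.

If $m<n$ and $P_0=1$, interchange these two distributions and give mass $\delta$ to the lower interval. Then $U$ is Bernoulli with mean $\delta$, and $B=\sum_iU_i$ is $\mathrm{Bin}(k,\delta)$.

In both cases $P_0-\mathrm{pAUC}(P_0)=\delta$ and

$$\widetilde{\mathrm{pAUC}}(P_0)-\mathrm{pAUC}(P_0)=\delta-\min(B/k,P_0).$$

Both lower bounds follow. ∎

### S5. Proofs of Corollaries 1 and 2

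Band (2.3) is immediate from (2.2). For (2.4), apply the first bound in (2.2) with $\varepsilon\downarrow\varepsilon^\pm(\delta)$. This gives $P\{M^\pm>\varepsilon^\pm(\delta)\}\le\alpha/2$.

Outside these two events, $\delta-\tilde\delta$, which is the error at $P_0$, lies in $[-\varepsilon^-(\delta),\varepsilon^+(\delta)]$. Hence $\delta\in J$, and (2.4) follows.

For Corollary 2, let $\ell_c(t)$ be the length of $\{r:w(t,r)>c\}$, for $0<c<1$. Each $\ell_c$ is nonincreasing and vanishes on $(P_0,1]$, and

$$\tilde A_w-A_w=\int_0^1\int_0^1\{\min(\hat R,\ell_c)-\min(R,\ell_c)\}\,dt\,dc.$$

Apply Lemma 3(a) with $(f,g)=(\hat R,R)$ and with $(f,g)=(R,\hat R)$. In both cases $\tau\le P_0$, so the inner integral lies in $[-M^-,M^+]$. ∎

### S6. Proof of Theorem 4

Let $(\mathcal A,Z,h,Q)$ denote either $(\mathcal A^-,Z^-,h^-,Q_0)$ or $(\mathcal A_{Q_y}^+,Z_{Q_y}^+,h_{Q_y}^+,Q_y)$. Take

$$\varepsilon=\sqrt{2x\,v(Q)}+(2x+1)/k.$$

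We first show that $P(\mathcal A)<e^{-x}$. Suppose not. Then Jensen's inequality gives, for any bounded variable $\zeta$ and any $\lambda>0$,

$$E(\zeta\mid\mathcal A)\le(\log Ee^{\lambda\zeta}+x)/\lambda.\tag{S.7}$$

Put $h_1(u)=Eh(u,V)$ and $h_2(v)=Eh(U,v)$. Write $Z=L+\Gamma$, where

$$L=\frac1m\sum_i\{h_1(U_i)-Eh\}+\frac1n\sum_j\{h_2(V_j)-Eh\}.$$

Up to a sign and an additive constant, $h_1(u)$ is $\min(u,P_0)$ and $h_2(v)$ is $\{Q-R(v)\}I(v<P_0)$. Also $0\le h\le1$. So $L$ is a sum of independent centered terms, each bounded by $1/k$, with total variance $v(Q)$.

Bernstein's bound (Boucheron, Lugosi and Massart (2013, Chap. 2)) states that

$$\log Ee^{\lambda L}\le\frac{v(Q)\lambda^2}{2\{1-\lambda/(3k)\}},\qquad0<\lambda<3k.$$

Optimizing (S.7) over $\lambda$ gives

$$E(L\mid\mathcal A)\le\sqrt{2x\,v(Q)}+x/(3k).\tag{S.8}$$

The remainder is $\Gamma=n^{-1}\sum_jg(V_j)-\int_0^1g(v)\,dv$, where $g(v)=m^{-1}\sum_ih(U_i,v)-h_2(v)$. For $h_Q^+$, we have $g(v)=(R_m-R)(v)I(v<P_0)$. For $h^-$, the function $g(v)$ differs from $-(R_m-R)\{\min(v,P_0)\}$ by a quantity not depending on $v$.

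In both cases the range of $g$ has length at most $2\kappa$, where $\kappa=\sup_t|R_m(t)-R(t)|$. Hoeffding's lemma, applied given the $U_i$, yields

$$E\exp(\sqrt{mn}\,\Gamma)\le E\exp(m\kappa^2/2).$$

By Massart (1990), $P(2m\kappa^2>t)\le2e^{-t}$ for all $t>0$. So $2m\kappa^2$ is stochastically no larger than $\log2$ plus a standard exponential variable. Therefore

$$E\exp(m\kappa^2/2)\le2^{1/4}\cdot\tfrac43<e^{1/2}.$$

Taking $\lambda=\sqrt{mn}\ge k$ in (S.7), we get

$$E(\Gamma\mid\mathcal A)\le(x+1/2)/k.\tag{S.9}$$

By (S.8) and (S.9), $E(Z\mid\mathcal A)<\varepsilon$. This contradicts (S.4) or (S.5). Hence $P(\mathcal A)<e^{-x}$, which proves the bound for $M^-$.

For $M^+$, Lemma 3(b) shows that

$$\{M^+\ge\varepsilon\}\subset\mathcal A_{Q_y}^+\cup\{\hat R(P_0)>Q_y\}.$$

The last event is empty if $Q_y=1$. Otherwise $c=P_0+\sqrt{y/(2n)}$ is less than 1, and $Q_y=R(c)+\sqrt{y/(2m)}$.

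If $H_n(c)>P_0$, then $H_n(U_i)\le P_0$ forces $U_i<c$, so that $\hat R(P_0)\le R_m(c)$. Hoeffding's inequality for binomial proportions now gives

$$P\{\hat R(P_0)>Q_y\}\le P\{H_n(c)\le P_0\}+P\{R_m(c)>Q_y\}\le2e^{-y}.\qquad∎$$
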